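\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{Singly constrained and approximately constrained inequalities\\ for the von Neumann entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cadney, Linden and Winter proved an infinite family of entropy inequalities for finite-dimensional quantum states obeying two constraints, $I(A:C|B)=I(B:C|A)=0$. We show that one constraint is enough. If $I(A:C|B)=0$, then the unconstrained classical inequalities of Makarychev \emph{et al.}, including the Zhang--Yeung inequality, hold with their classical coefficients. So does an infinite four-party family of Mat\'u\v{s}, and the closed cone generated by the four-party entropy vectors with this constraint is not polyhedral. We also show that the $n$th inequality of Cadney, Linden and Winter holds up to an error $O(n\varepsilon\log(d/\varepsilon))$ when the two conditional mutual informations sum to $\varepsilon\le1$. Here $d$ is the dimension of $C$, and no other dimension enters. Because of the dependence on $d$, we do not obtain an unconstrained linear inequality.
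\end{abstract}

\section{Introduction}

The von Neumann entropies $S(\rho)=-\Tr\rho\log\rho$ of the marginals of a multipartite quantum state are tied together by strong subadditivity \cite{LR73} and weak monotonicity:
\begin{align}
I(A:B|C):=S(AC)+S(BC)-S(C)-S(ABC)&\ge0,\tag{SSA}\\
S(C|A)+S(C|B)&\ge0,\tag{WMO}\label{WMO}
\end{align}
where $S(C|A)=S(AC)-S(A)$. These \emph{basic inequalities} define a polyhedral cone $\Sigma_N$ containing the entropy vectors of all $N$-party states. Pippenger \cite{Pip03} showed that the closure $\overline{\Sigma}{}^*_N$ of the set of entropy vectors is a convex cone, and that it equals $\Sigma_N$ for $N\le3$.

Many further inequalities are known for the Shannon entropy. To state the ones that concern us, put
\begin{equation}\label{defs}
\begin{gathered}
\alpha=I(A:C|B),\qquad \beta=I(B:C|A),\\
G_n=\sum_{i=1}^n I(A:B|X_i)+\sum_{i=1}^nS(X_i)-S(X_1\ldots X_n).
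\end{gathered}
\end{equation}
Makarychev, Makarychev, Romashchenko and Vereshchagin \cite{MMRV} proved that all discrete random variables satisfy
\begin{equation}\label{mmrv}
(n-1)I(AB:C)\le G_n+n(\alpha+\beta).
\end{equation}
The case $n=2$, $X_1=C$ is the Zhang--Yeung inequality \cite{ZY98}. Mat\'u\v{s} \cite{Mat07} found infinite families on just four variables, and deduced that the classical cone is not polyhedral.

For quantum states, Linden and Winter \cite{LW05} obtained a four-party inequality under the three constraints $\alpha=\beta=I(A:B|D)=0$. Cadney, Linden and Winter \cite{CLW} then proved that
\begin{equation}\label{clw}
\alpha=\beta=0\quad\Longrightarrow\quad (n-1)I(AB:C)\le G_n ,
\end{equation}
and that these inequalities are independent as $n$, and with it the number of parties, grows. Majenz \cite{Maj18} added a further constrained four-party inequality. The proofs in \cite{LW05,CLW} use the exact block structure of a state that is a Markov chain in two ways \cite{HJPW}; see also \cite{HZ26}. They give no information when either $\alpha$ or $\beta$ is positive, and the possibility of an approximate version was already raised in \cite{LW05}. Non-homogeneous restrictions of another kind were found in \cite{CDW}. Most recently, Sun \cite{Sun} and Fanizza \cite{Fan} showed that the Zhang--Yeung inequality fails when conditioned on a fifth quantum system. Both leave open whether the four-party inequality itself holds for quantum states.

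This paper strengthens \eqref{clw} in three ways. First, \eqref{mmrv} holds for quantum states under the single constraint $\alpha=0$. Second, with no constraint at all, the conclusion of \eqref{clw} holds up to an error that exceeds the classical term $n(\alpha+\beta)$ only by a logarithmic factor, which involves the dimension of $C$. Third, under the constraint $\alpha=0$, infinitely many inequalities are needed already for four parties. In place of the structure theorem we use Petz isometries and weak monotonicity.

Section~\ref{sec:notation} collects notation and standard facts. The inequalities are proved in section~\ref{sec:main}, and section~\ref{sec:indep} shows that they do not follow from those of \cite{LW05,CLW} or from any finite list. Section~\ref{sec:variants} gives other forms of them, and section~\ref{sec:disc} describes what remains open.

\section{Entropy Inequalities}\label{sec:notation}

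All systems are finite-dimensional, logarithms are natural, and the trace distance is $\frac12\|\rho-\sigma\|_1$. We use freely the data processing inequality, the concavity of $S(F|R)$ in the state, and the identity $S(F|R)=-S(F|R')$ for a pure state on $FRR'$.

For $x\ge0$ and integers $d\ge2$, $k\ge1$, define
\begin{equation}
\begin{aligned}
g(x)&=(1+x)\log(1+x)-x\log x, &\qquad \kappa_d(x)&=2x\log d+g(x),\\
\eta_{d,k}&=\frac{2d^2\log(k+1)}{k}, & \theta_d(x)&=\inf_{k\ge1}\bigl[\kappa_d(k\sqrt x)+\eta_{d,k}\bigr].
\end{aligned}
\end{equation}
The function $\kappa_d$ is increasing and concave, with $\kappa_d(0)=0$ and $\kappa_d(x)\ge x$. In particular $\kappa_d(jx)\le j\kappa_d(x)$ for $j\ge1$. For $0<x\le1$ we have $\kappa_d(x)=O(x\log(d/x))$, and the choice $k=\lceil x^{-1/4}\rceil$ gives $\theta_d(x)=O(d^2x^{1/4}\log(2/x))$. Note that $\theta_d(0)=0$.

We need the Alicki--Fannes bound \cite{AF04} in Winter's form \cite[Lemma 2]{Win16}. If $C$ has dimension $d$ and two states on $CR$ are at trace distance at most $x$, then
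\begin{equation}\label{afw}
|S(C|R)_\rho-S(C|R)_\sigma|\le\kappa_d(x).
\end{equation}
(For $x>1$ this is trivial.)

Finally we isolate the elementary part of the arguments of \cite{MMRV,CLW}. Let $X_1,\ldots,X_n$ be disjoint from each other and from $AB$, and write $X=X_1\ldots X_n$. Suppose a system $W$ is produced from $B$ by a channel, which leaves the state of $AX$ unchanged. Data processing gives
\begin{equation}\label{dp}
I(A:B|X_i)\ge I(A:W|X_i)\ge I(A:W)-I(X_i:W),
\end{equation}
where the left side refers to the original state. The inequality $S(X|W)\le\sum_iS(X_i|W)$ can be written as
\begin{equation}\label{sub}
\sum_iS(X_i)-S(X)\ge\sum_iI(X_i:W)-I(X:W).
\end{equation}
Adding \eqref{dp} for all $i$ to \eqref{sub}, we get
\begin{equation}\label{basic}
G_n\ge nI(A:W)-I(X:W).
\end{equation}
The task is therefore to extract from $B$ a system that is strongly correlated with $A$, and not much more strongly with anything else.

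\section{Main Result}\label{sec:main}

We keep the notation \eqref{defs}. Neither of the following theorems assumes a constraint.

\begin{thm}\label{main}
Let $A,B,C$ be disjoint subsystems of a finite-dimensional quantum state $\rho$, and let $C$ have dimension $d\ge2$. Let $X_1,\ldots,X_n$ be subsystems disjoint from each other and from $AB$; they may overlap $C$. Then
\begin{align}
(n-1)I(AB:C)&\le G_n+n\beta+n\,\theta_d(\alpha),\label{one}\\
(n-1)I(AB:C)&\le G_n+49\,n\,\kappa_d(\alpha+\beta).\label{none}
\end{align}
In particular, \eqref{mmrv} holds in every finite dimension whenever $I(A:C|B)=0$.
\end{thm}

Each of \eqref{one} and \eqref{none} contains \eqref{clw}. The error in \eqref{none} is optimal up to the logarithmic factor: if $A$ and the $X_i$ are trivial and $B=C$ is a classical bit, then $G_n=0$ and $I(AB:C)=\alpha+\beta$.

\begin{thm}\label{four}
For every finite-dimensional state on $ABCD$ in which $C$ has dimension $d\ge2$, and every integer $m\ge1$,
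\begin{equation}\label{fourapprox}
I(A:C)\le I(A:B|D)+I(C:D)+\frac1mI(A:B|C)+\frac{m+1}2\,\beta+4m^2\theta_d(\alpha).
\end{equation}
In particular, whenever $I(A:C|B)=0$ we have, in every finite dimension,
\begin{equation}\tag{$M_m$}\label{Mm}
I(A:C)\le I(A:B|D)+I(C:D)+\frac1mI(A:B|C)+\frac{m+1}2\,I(B:C|A).
\end{equation}
\end{thm}

The inequalities \eqref{Mm} are one of the classical families of \cite{Mat07} restricted to $\alpha=0$. The first of them, $(M_1)$, is the restriction of the Zhang--Yeung inequality.

The proofs rest on three propositions. Throughout, $Z$ and $\bar Z$ are new systems of dimension $d$, we write $F=Z\bar Z$, and $\rho_{TZ}$ denotes $\rho_{TC}$ with $C$ renamed $Z$. The first proposition is a version of the Fawzi--Renner recovery theorem \cite{FR15} for state vectors. Its proof adapts the interpolation argument for rotated Petz maps in \cite{Wil15,JRSWW}.

\begin{prop}\label{petz}
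Let $\rho_{ABC}$ be a state and $s\ge0$. There are isometries $V_T:T\to TF$, for $T\in\{A,B,AB\}$, such that
\begin{equation}\label{marg}
\Tr_{\bar Z}V_T\rho_TV_T^\dagger=\rho_{TZ},
\end{equation}
and such that every purification $\psi$ of $\rho_{AB}$ satisfies
\begin{equation}\label{close}
\|V_B\psi-V_{AB}\psi\|^2+s\,\|V_A\psi-V_{AB}\psi\|^2\le\alpha+s\beta .
\end{equation}
\end{prop}

\begin{proof}
Suppose first that $\rho_{ABC}$ has full rank. For $z$ with $\re z=\frac12$, define
\[
V_T\ket\xi=\rho_{TZ}^{\,z}\,\rho_T^{-z}\Bigl(\ket\xi\otimes\sum_{c=1}^d\ket{c}_Z\ket{c}_{\bar Z}\Bigr).
\]
Since $z+\bar z=1$, we have $V_T^\dagger V_T=\rho_T^{-\bar z}(\Tr_Z\rho_{TZ})\rho_T^{-z}=1$. The left side of \eqref{marg} is $\rho_{TZ}^z\rho_T^{-z}\rho_T\rho_T^{-\bar z}\rho_{TZ}^{\bar z}=\rho_{TZ}$. For $T\in\{A,B\}$, the overlap $\langle V_{AB}\psi|V_T\psi\rangle$ equals
\[
u_T(z)=\Tr\bigl[\rho_{ABC}^{1-z}\,\rho_{TC}^{\,z}\,\rho_T^{-z}\,\rho_{AB}^{\,z}\bigr].
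\]
This formula defines an entire function, bounded on the strip $0\le\re z\le\frac12$. On the imaginary axis it is the expectation of a unitary in $\rho_{ABC}$, so there $|u_T|\le1$. Also $u_T(0)=1$, $u_B'(0)=-\alpha$ and $u_A'(0)=-\beta$.

Let $\mu$ be the infimum of the left side of \eqref{close} over the line $\re z=\frac12$, and put
\[
w(z)=\re\bigl(1-u_B(z)\bigr)+s\re\bigl(1-u_A(z)\bigr).
\]
On that line, $2w(z)$ is the left side of \eqref{close}. So the bounded harmonic function $w(z)-\mu\re z$ is nonnegative on both edges of the strip, and hence on the whole strip. It vanishes at $0$, so its derivative there along the real axis is nonnegative. This says $\mu\le\alpha+s\beta$.

Triples of isometries form a compact set, and \eqref{marg} is a closed condition, so some triple satisfies both \eqref{marg} and \eqref{close}. The norms in \eqref{close} depend on $\psi$ only through $\rho_{AB}$, and do so continuously. A general state is therefore handled by approximating it with states of full rank and using compactness again.
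\end{proof}

The second proposition replaces the copy lemma of \cite{ZY98}. The idea of iterating a recovery map is taken from Li and Winter \cite{LiW}, and the symmetric purification is a standard device from de Finetti theorems \cite{CKMR}.

\begin{prop}\label{copy}
For every state $\rho_{ABC}$ and every $k\ge1$ there is a channel $\Lambda:B\to BZ$ such that
\begin{enumerate}[(i)]
\item $\Lambda(\rho_B)=\rho_{BZ}$;
\item $\Lambda(\rho_{AB})$ is within trace distance $k\sqrt\alpha$ of $\rho_{ABZ}$;
\item $S(Z|R)_{\Lambda(\omega)}\ge S(C|B)_\rho-\eta_{d,k}$ for every state $\omega_{RB}$ with $\omega_B=\rho_B$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $V_B$ from Proposition~\ref{petz} with $s=0$, and define
\[
\mathcal R(\cdot)=\Tr_{\bar Z}V_B(\cdot)V_B^\dagger,\qquad \Phi=\Tr_Z\circ\,\mathcal R,\qquad
\Lambda=\frac1k\sum_{j=0}^{k-1}\mathcal R\circ\Phi^j .
\]
By \eqref{marg}, $\mathcal R(\rho_B)=\rho_{BZ}$ and $\Phi(\rho_B)=\rho_B$, which gives (i).

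The trace distance of two pure states is at most the distance of their vectors. Hence $\mathcal R(\rho_{AB})$ is within $\sqrt\alpha$ of $\rho_{ABZ}$, and $\Phi(\rho_{AB})$ is within $\sqrt\alpha$ of $\rho_{AB}$. By contractivity and the triangle inequality, $\mathcal R\Phi^j(\rho_{AB})$ is within $(j+1)\sqrt\alpha$ of $\rho_{ABZ}$. This gives (ii).

For (iii), apply $\mathcal R$ to the system $B$ of $\omega$ a total of $k$ times, producing $Z^k=Z_1\ldots Z_k$. Just after step $j$ the pair $BZ_j$ is in the state $\rho_{BZ}$, and all later outputs are produced from $B$. So $S(Z_j|Z_{j+1}\ldots Z_k)\ge S(C|B)$, and the chain rule gives $S(Z^k)\ge kS(C|B)$.

Let $\tau$ be the state of $RZ^k$ averaged over all permutations of the $Z_j$. By concavity, $S(Z^k)_\tau\ge kS(C|B)$. Each marginal $\tau_{RZ_j}$ equals $\Tr_B\Lambda(\omega)$. The purification $(\sqrt\tau\otimes1)\sum_i\ket i\ket i$, taken in a product basis, lives on $RZ^k\bar R\bar Z^k$ and is invariant under permutations of the pairs $Z_j\bar Z_j$. Its marginal on these pairs is thus supported on the symmetric subspace of $(\mathbb C^{d^2})^{\otimes k}$, which has dimension at most $(k+1)^{d^2}$. It follows that
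\[
I(R:Z^k)_\tau\le 2S(Z^k\bar Z^k)\le2d^2\log(k+1).
\]
Therefore $kS(Z|R)_{\Lambda(\omega)}\ge S(Z^k|R)_\tau\ge kS(C|B)-2d^2\log(k+1)$.
\end{proof}

The third proposition is what makes the error in \eqref{none} nearly linear. In its setting a direct use of \eqref{afw} would give a bound of order $\sqrt\varepsilon$. Weak monotonicity for three different pairs removes the square root.

\begin{prop}\label{three}
Let $F$ have dimension $d^2$. Let $\phi_A,\phi_B,\phi_E$ be unit vectors on $ABEF$ such that $S(F|T)_{\phi_T}=0$ for each $T\in\{A,B,E\}$, and
\[
\|\phi_A-\phi_E\|^2+\|\phi_B-\phi_E\|^2\le\varepsilon .
\]
Then $S(F|A)_{\phi_B}\le48\,\kappa_d(\varepsilon)$.
\end{prop}

\begin{proof}
For distinct $T,U\in\{A,B,E\}$ let $f_{TU}=S(F|T)+S(F|U)$. Extend each such $f$ to positive operators by $f(t\sigma)=tf(\sigma)$. It is nonnegative by \eqref{WMO} and superadditive by concavity. Hence it is monotone in the operator order.

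Let $\phi,\phi'$ be unit vectors, $\xi=\phi'-\phi$ and $y=2\|\xi\|^2$. Then
\[
\proj{\phi'}\le\tfrac32\bigl(\proj\phi+2\proj\xi\bigr),
\]
because the difference is $\frac12\proj{\phi-2\xi}$. The operator in brackets is $1+y$ times a mixture of two pure states, with weights $1/(1+y)$ and $y/(1+y)$. The conditional entropy of a mixture exceeds the average conditional entropy by at most the entropy of the weights, which here is $g(y)/(1+y)$. Since $S(F|T)\le2\log d$ in every state, we obtain
\begin{equation}\label{mult}
f(\phi')\le\tfrac32f(\phi)+3\,\kappa_d\bigl(2\|\phi'-\phi\|^2\bigr).
\end{equation}

Put $k_A=\kappa_d(2\|\phi_A-\phi_E\|^2)$ and define $k_B$ likewise. By concavity, $k_A+k_B\le2\kappa_d(\varepsilon)$. At $\phi_A$ we have $f_{AB}+f_{AE}=f_{BE}$. Using \eqref{mult} to pass from $\phi_E$ to $\phi_A$ and back,
\[
f_{AB}(\phi_E)+f_{AE}(\phi_E)\le\tfrac32f_{BE}(\phi_A)+6k_A\le\tfrac94f_{BE}(\phi_E)+\tfrac{21}2k_A .
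\]
The same holds with $A$ and $B$ exchanged. At $\phi_E$ we have $f_{AE}+f_{BE}=f_{AB}$; call this number $p$. The sum of the two inequalities reads $3p\le\frac94p+\frac{21}2(k_A+k_B)$, so $p\le14(k_A+k_B)$. One more use of \eqref{mult} gives
\[
S(F|A)_{\phi_B}=f_{AB}(\phi_B)\le\tfrac32p+3k_B\le24(k_A+k_B)\le48\,\kappa_d(\varepsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We apply \eqref{basic} with two choices of $W$:
\begin{enumerate}[(1)]
\item for \eqref{one}, the copy $Z$ of $C$ given by Proposition~\ref{copy};
\item for \eqref{none}, the whole output $F=Z\bar Z$ of the isometry $V_B$.
\end{enumerate}

(1) Fix $k$ and apply $\Lambda$ to $B$. By (i), $S(Z)=S(C)$. By (ii) and \eqref{afw}, $I(A:Z)\ge I(A:C)-\kappa_d(k\sqrt\alpha)$. By (iii) with $R=X$, $I(X:Z)\le I(B:C)+\eta_{d,k}$. Now $I(A:C)=I(AB:C)-\beta$ and $I(B:C)\le I(AB:C)$, so \eqref{basic} gives
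\[
G_n\ge(n-1)I(AB:C)-n\beta-n\kappa_d(k\sqrt\alpha)-\eta_{d,k}.
\]
Optimising over $k$ proves \eqref{one}.

(2) Let $\psi$ be a purification of $\rho$. Let $E$ consist of the purifying system and all parties other than $A$ and $B$, so that $X$ is part of $E$. Take the isometries of Proposition~\ref{petz} with $s=1$, and set
\[
\phi_A=V_A\psi,\qquad\phi_B=V_B\psi,\qquad\phi_E=V_{AB}\psi .
\]
In the state $V_T\psi$ we have $S(TF)=S(T)_\rho$ because $V_T$ is an isometry, and $S(T)=S(T)_\rho$ by \eqref{marg}. Thus $S(F|T)=0$ in that state. For $T=AB$, purity turns this into $S(F|E)_{\phi_E}=0$. So Proposition~\ref{three} applies with $\varepsilon=\alpha+\beta$.

From now on all entropies involving $F$ refer to $\phi_B$, in which $F$ has been produced from $B$ alone. Proposition~\ref{three} gives
\[
I(A:F)\ge S(F)-48\,\kappa_d(\varepsilon).
\]
Next, $S(F|X)\ge S(F|AE)=-S(F|B)=0$, so $I(X:F)\le S(F)$. Finally, by \eqref{marg},
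\[
S(F)=I(B:F)\ge I(B:Z)=I(B:C)_\rho=I(AB:C)_\rho-\alpha .
\]
Substituting into \eqref{basic},
\[
G_n\ge(n-1)S(F)-48n\,\kappa_d(\varepsilon)\ge(n-1)I(AB:C)-(n-1)\alpha-48n\,\kappa_d(\varepsilon).
\]
Since $\alpha\le\kappa_d(\varepsilon)$, this proves \eqref{none}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{four}]
As in \cite{Mat07}, we use many copies of $C$. Fix $k$, and abbreviate $x=k\sqrt\alpha$, $\kappa=\kappa_d(x)$ and $\eta=\eta_{d,k}$. Apply the channel $\Lambda$ of Proposition~\ref{copy} to $B$ a total of $m+1$ times, with outputs $Z_1,\ldots,Z_{m+1}$. Write $Z^l=Z_1\ldots Z_l$ and $a_l=I(A:Z^l)$. Entropies involving $B$ refer to the original state. By data processing, $a_l\le I(A:B)$.

Let $1\le l\le m$, and take $W=Z^l$. Adding \eqref{dp} for the system $D$ to \eqref{sub} for the pair $C,D$ gives
\begin{equation}\label{start}
I(A:B|D)+I(C:D)\ge a_l+I(C:Z^l)-I(CD:Z^l).
\end{equation}
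We estimate the last two terms in turn.

By (ii) and the triangle inequality, the state of $AZ_j$ is within $jx$ of $\rho_{AZ}$. Hence $S(Z_j|A)\le S(C|A)+j\kappa$. By (i), the state of $B$ before each step is $\rho_B$, so (iii) gives
\[
S(Z_j|ACDZ^{j-1})\ge S(C|B)-\eta\ge S(C|AB)-\eta .
\]
Subadditivity and the chain rule now yield
\begin{equation}\label{upper}
I(CD:Z^l)\le I(ACD:Z^l)=a_l+S(Z^l|A)-S(Z^l|ACD)\le a_l+l\beta+m^2\kappa+m\eta .
\end{equation}

The states of $ACZ^l$ and $AZ^{l+1}$ are the images of $\rho_{ABC}$ and $\Lambda(\rho_{AB})$ under the same channel on $B$. By (ii) they are within $x$ of each other, and by (i) they coincide once $A$ is discarded. So \eqref{afw}, in dimension $d^{l+1}$, gives
\[
I(A:CZ^l)\le a_{l+1}+(l+1)\kappa .
\]
This also holds for $l=0$, where it says $I(A:C)\le a_1+\kappa$. For $1\le l\le m$ it follows that
\begin{equation}\label{lower}
I(C:Z^l)\ge I(A:C)-I(A:C|Z^l)\ge I(A:C)-(a_{l+1}-a_l)-(m+1)\kappa .
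\end{equation}

Insert \eqref{upper} and \eqref{lower} into \eqref{start}:
\[
I(A:B|D)+I(C:D)\ge I(A:C)-(a_{l+1}-a_l)-l\beta-(m^2+m+1)\kappa-m\eta .
\]
Now average over $l=1,\ldots,m$. The differences telescope, and
\[
a_{m+1}-a_1\le I(A:B)-I(A:C)+\kappa\le I(A:B|C)+\kappa .
\]
The total error is at most $(m^2+m+2)\kappa+m\eta\le4m^2(\kappa+\eta)$. Optimising over $k$ proves \eqref{fourapprox}.
\end{proof}

\section{Independence of the Inequalities}\label{sec:indep}

We now work with four parties, so that entropy vectors lie in $\mathbb R^{15}$. Let $\mathcal F$ be the face of $\Sigma_4$ on which $I(A:C|B)=0$. The inequalities of \cite{LW05,CLW} exclude vectors only on faces of codimension at least two. Ours exclude a set of codimension one, the most that a constrained inequality can do.

\begin{prop}\label{facet}
There is a $14$-dimensional subset of $\mathcal F$ whose points violate $(M_1)$ but satisfy every instance of the constrained inequalities of \cite{LW05,CLW}. No point of it is an entropy vector, or a limit of entropy vectors of states in which the dimension of $C$ stays bounded.
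\end{prop}

\begin{proof}
Let $\Gamma_4\subset\Sigma_4$ be the cone of monotone submodular functions. It is full-dimensional, and its facets are given by the elemental inequalities \cite{Yeu97}: $I(i:j|K)\ge0$ and $S(i\,|\,\text{all other parties})\ge0$, for single parties $i,j$. So $\Gamma_4\cap\mathcal F$ has dimension $14$, and in its relative interior $I(A:C|B)$ is the only elemental quantity that vanishes.

Consider the V\'amos vector $v$. It takes the value $2$ on single parties, $3$ on every pair other than $CD$, and $4$ on $CD$ and on all larger sets. It lies in $\Gamma_4\cap\mathcal F$. At $v$ the left side of $(M_1)$ is $1$ and the right side is $0$. Hence all relative interior points of $\Gamma_4\cap\mathcal F$ near $v$ violate $(M_1)$.

Every instance of an inequality from \cite{LW05,CLW} has among its constraints $I(P:R|Q)=I(Q:R|P)=0$, where $P,Q,R$ are the sets substituted for $A,B,C$. A conditional mutual information between nonempty sets is a sum of distinct elemental ones. So at our points both constraints can hold only if $R$ or $PQ$ is empty. Then $I(PQ:R)=0$, and the instance follows from the basic inequalities.

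The last assertion follows from \eqref{fourapprox}, because $\theta_d(\alpha)\to0$ as $\alpha\to0$.
\end{proof}

Next we show that no finite list can replace the family \eqref{Mm}. The method, including the use of a degenerating family of binary distributions, is that of Mat\'u\v{s} \cite{Mat07} and Kaced and Romashchenko \cite{KR13}. Let $\mathcal E$ be the set of quantum entropy vectors in $\mathcal F$.

\begin{prop}\label{nonpoly}
Every polyhedral cone $\mathcal K$ with $\mathcal E\subseteq\mathcal K\subseteq\mathcal F$ contains a point violating \eqref{Mm} for some $m$. In particular, finitely many of the \eqref{Mm} together with the basic inequalities never imply all the others, and the closed convex cone generated by $\mathcal E$ is not polyhedral.
\end{prop}

\begin{proof}
Put $L=I(A:B|D)+I(C:D)-I(A:C)$, and suppose that $\mathcal K$ satisfies every \eqref{Mm}. Each of its finitely many generators has $\beta\ge0$. Those with $\beta=0$ have $L\ge0$, as we see by letting $m\to\infty$. So there is a finite $\lambda$ with $L+\lambda\beta\ge0$ on all of $\mathcal K$.

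For small $t>0$, consider the following distribution of four bits.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c|c|c|c|c}
$ABCD$ & $0000$ & $0010$ & $0110$ & $0101$ & $1101$ & $1111$\\ \hline
probability & $\frac14+\frac t2$ & $\frac14-\frac{3t}2$ & $t$ & $t$ & $\frac14-\frac t2$ & $\frac14-\frac t2$
\end{tabular}
\end{center}
If $B=0$ then $A=0$, and if $B=1$ then $C$ is uniform for both values of $A$. Hence $\alpha=0$, and the entropy vector lies in $\mathcal E$. If $D=0$ then $A=0$, and if $D=1$ then $B=1$, so $I(A:B|D)=0$. Given either value of $D$, the event $C=1$ has probability $\frac12-t$, so $I(C:D)=0$.

A bit with probabilities $\frac12\pm u$ has entropy $\log2-2u^2+O(u^4)$. Up to terms $O(t^4)$ we therefore find
\[
S(C)=\log2-2t^2,\qquad S(C|A)=\log2-\frac{4t^2}{1+2t},\qquad S(C|AB)=\log2-\frac{4t^2}{1-2t}.
\]
Thus $L=-2t^2+O(t^3)$ and $\beta=16t^3+O(t^4)$. For small $t$ this contradicts $L+\lambda\beta\ge0$.

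The remaining claims follow because, by Theorem~\ref{four}, the closed convex cone generated by $\mathcal E$ satisfies every \eqref{Mm}.
\end{proof}

\section{Variants of the Inequalities}\label{sec:variants}

Since $G_n$ is symmetric in $A$ and $B$, inequality \eqref{mmrv} also holds under the single constraint $\beta=0$. Theorem~\ref{main} allows one of the $X_i$ to be $C$, and one of them to be a purifying system. These are the substitutions that produce Theorems $1'$, $5$ and $5'$ of \cite{CLW}. So those three families also hold without constraints, with either of the error terms in \eqref{one} and \eqref{none}, where $n$ counts all the systems $X_i$ used. For example, every four-party state satisfies
\begin{equation}
I(AB:C)\le I(A:B|C)+I(A:B|D)+I(C:D)+98\,\kappa_d(\alpha+\beta).
\end{equation}

The error in \eqref{none} can be made affine. For $\lambda\ge1$ we have $\max_x[g(x)-\lambda x]=-\log(1-e^{-\lambda})\le2e^{-\lambda}$. Hence every state with $C$ of dimension $d$ satisfies
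\begin{equation}
(n-1)I(AB:C)\le G_n+49n(\lambda+2\log d)(\alpha+\beta)+98n\,e^{-\lambda}.
\end{equation}
This has the shape of \eqref{mmrv}, with a larger multiplier and an additive constant that is exponentially small in $\lambda$.

The family \eqref{Mm} yields a bound on violations of the Ingleton inequality. Let $\alpha=0$ and $\gamma=I(A:B|C)$, so that $I(A:C)=I(A:B)-\gamma$. Then
\begin{equation}\label{ing}
I(A:B)\le I(A:B|C)+I(A:B|D)+I(C:D)+\sqrt{2\beta\gamma}+\beta .
\end{equation}
To see this, take $m=\lceil\sqrt{2\gamma/\beta}\,\rceil$ if $\beta\gamma>0$, take $m=1$ if $\gamma=0$, and let $m\to\infty$ if $\beta=0$. When $\beta=0$, inequality \eqref{ing} becomes $I(AB:C)\le I(A:B|D)+I(C:D)$, which contains the inequality of \cite{LW05}. We claim no novelty for this two-constraint case; compare \cite{Maj18}. The inequality of \cite{LW05} was shown in \cite{CLW} not to follow from the four-party inequalities found there. Here both are consequences of Proposition~\ref{copy}.

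\section{Discussion}\label{sec:disc}

One Markov condition is enough to carry the inequalities of Zhang and Yeung and of Makarychev \emph{et al.}, and one of the families of Mat\'u\v{s}, over to finite-dimensional quantum states. The resulting inequalities survive limits in which the dimension of $C$ stays bounded, however fast the other dimensions grow. This gives, for bounded $C$, the approximate version suggested in \cite{LW05}.

We have not proved that $\overline{\Sigma}{}^*_4\ne\Sigma_4$, nor that the Zhang--Yeung inequality holds for all quantum states. Our error terms grow with $d$, so the points of Proposition~\ref{facet} might still be approached by states in which $C$ becomes large. By \eqref{none}, a fixed violation of the conclusion of \eqref{clw} with $\alpha+\beta=\varepsilon\to0$ would require $\log d=\Omega(1/\varepsilon)$.

The dimension enters the proof of \eqref{none} in an essential way only once, through the bound $S(F|T)\le2\log d$ on the difference vector in \eqref{mult}. Any replacement for $\kappa_d(\varepsilon)$ in \eqref{none} that is independent of $d$ and tends to zero with $\varepsilon$ would place the V\'amos vector outside $\overline{\Sigma}{}^*_4$. We do not know whether such a bound exists.

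\end{document}
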